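# Exact Constants for Pointwise Adaptive Estimation in Darcy's Inverse Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conductivity $f$ in the equation $\operatorname{div}(f\nabla u)=g$ is to be estimated at a fixed point from one solution $u$ observed in Gaussian white noise. We find the minimax rate on local Sobolev classes and construct an estimator that attains the exact constant of the adaptive risk. The answer changes at smoothness $d+1$, where $d$ is the dimension. Below this value the constant is local. Above it the rate has a different form, and the constant is given by a family of Sturm–Liouville problems on the whole streamline through the point.

Mathematics Subject Classifications: 62G05, 62G20, 35R30

Key Words: Adaptive estimation, Darcy flow, Exact constants, Gaussian white noise, Minimax risk, Nonlinear inverse problems, Optimal recovery.

Short title: Exact constants in Darcy's problem

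## 1 Introduction

Let $\mathcal O\subset\mathbf R^d$, $d\ge2$, be a bounded domain with smooth boundary, and let $g\in C^\infty(\bar{\mathcal O})$ and $g_0\in C^\infty(\partial\mathcal O)$ be known. For a positive function $f$ put $\mathcal L_f=\operatorname{div}(f\nabla\,\cdot\,)$, and let $u_f$ solve

$$\mathcal L_fu_f=g\ \text{ in }\mathcal O,\qquad u_f=g_0\ \text{ on }\partial\mathcal O.$$

We observe

$$dY_\varepsilon(x)=u_f(x)\,dx+\varepsilon\,dW(x),\qquad x\in\mathcal O,\tag{1}$$

where $dW$ is Gaussian white noise and $\varepsilon\to0$. The aim is to estimate $f(x_0)$.

This is Darcy's problem, a basic model of groundwater flow and a standard test case for nonlinear statistical inverse problems. Klemelä and Tsybakov (2004) found the exact constant of pointwise adaptive estimation under the Riesz transform, which includes the recovery of the source in the Poisson equation. When the unknown is the coefficient, two properties behind their solution are lost. The map $f\mapsto u_f$ is not linear, and its derivative is not elliptic: its symbol vanishes at the frequencies orthogonal to $\nabla u_f$. Renormalization around $x_0$, as in Donoho and Low (1992), then need not give even the correct rate.

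We show that on local Sobolev classes of smoothness $\beta$ and radius $L$ the minimax rate is $\varepsilon^{\kappa}$ and the adaptive rate is $(\varepsilon^2\log\varepsilon^{-1})^{\kappa/2}$, where

$$\kappa=\kappa(\beta)=\min\left\{\frac{\beta-d/2}{\beta+1},\ \frac{\beta-(d-1)/2}{\beta+2}\right\}.\tag{2}$$

The two expressions agree at $\beta=d+1$. For all $\beta>d+2/3$ other than $d+1$ we obtain the exact asymptotics of the adaptive risk.

- We compute the constant. For $\beta<d+1$ the least favorable perturbation is a bump at $x_0$. For $\beta>d+1$ it fills a thin tube around the streamline through $x_0$, and the constant depends on the conductivity and the flow far from $x_0$.
- We construct one estimator that attains the constant without knowledge of $\beta$, $L$ or the streamline. An estimator with a smaller constant on one class loses a power of $\varepsilon$ on another.

The logarithmic price of pointwise adaptation was discovered by Lepski (1990); see also Brown and Low (1996). Exact constants were obtained by Lepski and Spokoiny (1997), Tsybakov (1998), Butucea (2001), and Klemelä and Tsybakov (2001, 2004). In these papers the function is observed directly or through a known convolution. Cai and Low (2005) treat general convex classes up to constant factors.

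For Darcy's problem, Richter (1981) proved stability by integration along streamlines. Rates in $L_2$ are given by Nickl, van de Geer and Wang (2020), Giordano and Nickl (2020), and Wang (2026), the last with adaptation. Nickl and Paternain (2022) showed that smooth linear functionals of $f$ can have zero Fisher information. The work closest to ours is Liu, Chang and Hu (2026). They find minimax rates for such functionals, governed by the critical point of $u_f$, and they report a result of Reiß and Wang on the minimax $L_2$ rate. They also use a one-step correction of a pilot estimator, as we do. To our knowledge the literature contains neither the transition in (2) nor an exact nonparametric constant for model (1).

## 2 Definition of the estimator and the results

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L_2$. Put $\hat h(\omega)=\int h(x)e^{-ix\cdot\omega}dx$, $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$, and

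$$\|h\|_{H^\beta}^2=(2\pi)^{-d}\int\langle\omega\rangle^{2\beta}|\hat h(\omega)|^2d\omega.$$

Let $K\subset\mathcal O$ be the closure of a smooth domain containing $x_0$, and let $H^\beta_K$ consist of the real functions in $H^\beta(\mathbf R^d)$ supported in $K$. As usual, the conductivity is known outside $K$. Fix $R>1$ and put

$$\beta_*=d+\tfrac23,\qquad\Theta=\{f:\ f-1\in H_K^{\beta_*},\ \|f-1\|_{H^{\beta_*}}\le R,\ \min f\ge1/R\}.$$

**The streamline.** For $f\in\Theta$ the field $X=\nabla u_f$ is $C^1$ (Lemma 1). Let $\gamma'=X(\gamma)$, $\gamma(0)=x_0$, and let $I=(t_-,t_+)$ be the largest interval around $0$ on which $\gamma$ stays in the interior of $K$. We call $f$ *regular* if the following conditions hold.

- (R1) $g>0$ at every zero of $X$ in $K$.
- (R2) $t_+<\infty$, and $\gamma$ crosses $\partial K$ transversally at $t_+$.
- (R3) Either $t_->-\infty$ and $\gamma$ crosses $\partial K$ transversally at $t_-$, or $t_-=-\infty$ and $\gamma(t)$ converges, as $t\to-\infty$, to a point where the Hessian $D^2u_f$ is positive definite.

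In particular $X(x_0)\ne0$. These conditions are generic when $g>0$; see Remark 1.

**Scale of classes.** A *reference conductivity* is a regular $f_0\in\Theta\cap C^\infty$ for which both inequalities in the definition of $\Theta$ are strict. It is not known to the statistician. We consider the classes

$$\mathcal F_{\beta,L,r}=\{f\in\Theta:\ \|f-f_0\|_{H^\beta}\le L,\ \|f-f_0\|_\infty\le r\},$$

where $r>0$ and $(\beta,L)$ belongs to

$$\mathcal B=\{(\beta,L):\ \beta>\beta_*,\ \beta\ne d+1,\ L>0\}.$$

The localization by $r$ is needed because the constant varies with the conductivity.

**Pilot estimator.** Put $\ell=\log\varepsilon^{-1}$. Simulate an independent copy $W^\circ$ of $W$ and set

$$Y'=Y_\varepsilon+\varepsilon\ell W^\circ,\qquad Y''=Y_\varepsilon-\varepsilon\ell^{-1}W^\circ.$$

This standard device gives two independent observations of $u_f$, with noise levels $\varepsilon'=\varepsilon(1+\ell^2)^{1/2}$ and $\varepsilon''=\varepsilon(1+\ell^{-2})^{1/2}$.

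Let $\delta_\varepsilon=(\varepsilon')^{(\beta_*+1)/(\beta_*+1+d/2)}$. Take a smallest subset of $\Theta$ whose solutions form a $\delta_\varepsilon$-net of $\{u_f:f\in\Theta\}$ in $L_2$. The pilot $\tilde f$ maximizes $2\int u_f\,dY'-\|u_f\|^2$ over this finite set.

**Kernel function.** The derivative of $f\mapsto u_f$ is $A_fh=-\mathcal L_f^{-1}\operatorname{div}(h\nabla u_f)$, with zero boundary values. Equivalently,

$$(A_fh,\mathcal L_f\varphi)=(h,\nabla u_f\cdot\nabla\varphi),\qquad\varphi\in H^2(\mathcal O)\cap H_0^1(\mathcal O).\tag{3}$$

Let $\beta>d/2+1$, $0<\mu<1$ and $0\le\tau\le1$. Put $\alpha=1$ if $\beta\le d+1$ and $\alpha=2$ otherwise, and set

$$\lambda=\mu^{-1/(\beta+\alpha)},\qquad w(\rho)=\rho^\beta\min(1,\rho/\lambda)^\tau.$$

Note that $\mu^{-2(1-\kappa)}=\lambda^{d+1+\alpha}$. Let $N(h)=\|w(\langle D\rangle)h\|$, where $w(\langle D\rangle)$ is the Fourier multiplier with symbol $w(\langle\omega\rangle)$. Define

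$$V=V(f,\beta,\mu,\tau)=\sup_{0\neq h\in H_K^\beta}\frac{h(x_0)^2}{\|A_fh\|^2+\mu^2N(h)^2}.\tag{4}$$

The denominator is the square of a Hilbert norm on $H_K^\beta$. Let $h^*$ represent the functional $h\mapsto h(x_0)$ in this Hilbert space. The kernel is $k=A_fh^*$. Since $V=\|k\|^2+\mu^2N(h^*)^2$, the Cauchy inequality gives

$$|h(x_0)-(k,A_fh)|\le\mu\,(V-\|k\|^2)^{1/2}N(h),\qquad h\in H_K^\beta.\tag{5}$$

**Grid and scale of estimators.** Take $\mu=\varepsilon\ell$ and $\tau=\ell^{-1/2}$. Let $\beta_j=\ell-j\ell^{-2}$, $j=1,\dots,m$, where $m$ is the last index with $\beta_m\ge\beta_*$. Denote by $\lambda_j,N_j,V_j,k_j$ the objects above for $f=\tilde f$ and $\beta=\beta_j$. Define

$$T_j=1+\int k_j\,dY''-\big(k_j,\ u_{\tilde f}-A_{\tilde f}(\tilde f-1)\big).\tag{6}$$

This is the value at $x_0$ of one regularized Gauss–Newton step from $\tilde f$.

**Adaptive estimator.** Introduce the thresholds and intervals

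$$\eta_j=\varepsilon''\|k_j\|\,(p\log_+V_j)^{1/2}+2\varepsilon V_j^{1/2},\qquad\mathcal I_j=[T_j-\eta_j,\,T_j+\eta_j],$$

where $p>0$ is the power in the loss function. Start from the number $1$ and project it successively onto $\mathcal I_1,\dots,\mathcal I_m$, and finally onto $[0,\sup_{f\in\Theta}f(x_0)]$. The result is $T_\varepsilon^*$. This is an interval version of Lepski's method, related to that of Goldenshluger and Nemirovski (1997).

**Optimal constant.** Let $f$ be regular, $X=\nabla u_f$ and $\nu=|X(x_0)|$. For $d/2+1<\beta<d+1$ put

$$\sigma(\omega)=\frac{(X(x_0)\cdot\omega)^2}{f(x_0)^2|\omega|^4}+|\omega|^{2\beta},$$

$$\Lambda_\beta(f)=\frac1{(2\pi)^d}\int_{\mathbf R^d}\frac{d\omega}{\sigma(\omega)}=\left(\frac{f(x_0)}\nu\right)^{2\kappa}\frac{\pi^{(d+1)/2}\,\Gamma(\frac12-\kappa)}{(2\pi)^d(\beta+1)\sin(\pi\kappa)\,\Gamma(\frac d2-\kappa)}.\tag{7}$$

The last equality follows by passing to polar coordinates.

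For $\beta>d+1$ let $\Sigma=X(x_0)^\perp$. Transport each $\xi\in\Sigma\setminus\{0\}$ along the streamline by

$$\frac{d\xi_t}{dt}=-D^2u_f(\gamma(t))\,\xi_t,\qquad\xi_0=\xi,$$

and put $J(t)=\exp\int_0^t\Delta u_f(\gamma(s))\,ds$. Define

$$\mathcal E_\xi(\theta)=\int_I\left(\frac{|\theta'(t)|^2}{f(\gamma(t))^2|\xi_t|^4}+|\xi_t|^{2\beta}|\theta(t)|^2\right)\frac{dt}{J(t)},\qquad G(\xi)=\sup_{0\ne\theta\in C_c^\infty(I)}\frac{|\theta(0)|^2}{\mathcal E_\xi(\theta)}.$$

Thus $G(\xi)$ is the value at $(0,0)$ of the Dirichlet Green function of a Sturm–Liouville operator on the streamline. Put

$$\Lambda_\beta(f)=\frac1{(2\pi)^{d-1}\nu}\int_\Sigma G(\xi)\,d\xi.\tag{8}$$

In both cases the normalizing factor is

$$\psi_{\beta,L}=\left(\frac{\Lambda_\beta(f_0)}{\kappa^\kappa(1-\kappa)^{1-\kappa}}\right)^{1/2}L^{1-\kappa}\,\tilde\varepsilon^{\,\kappa},\qquad\tilde\varepsilon=\big(2p(1-\kappa)\,\varepsilon^2\log\varepsilon^{-1}\big)^{1/2}.\tag{9}$$

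**The results.** Fix $p>0$ and a reference conductivity $f_0$. For an estimator $T$, possibly randomized, write

$$\mathcal R_{\varepsilon,\beta,L,r}(T)=\sup_{f\in\mathcal F_{\beta,L,r}}E_f|T-f(x_0)|^p.$$

**Theorem 1** *The estimator $T^*_\varepsilon$ is sharp adaptive. For every compact $B\subset\mathcal B$,*

$$\lim_{r\to0}\ \limsup_{\varepsilon\to0}\ \sup_{(\beta,L)\in B}\mathcal R_{\varepsilon,\beta,L,r}(T_\varepsilon^*)\,\psi_{\beta,L}^{-p}\le1.\tag{10}$$

*For every $r>0$,*

$$\sup_B\ \liminf_{\varepsilon\to0}\ \inf_T\ \sup_{(\beta,L)\in B}\mathcal R_{\varepsilon,\beta,L,r}(T)\,\psi_{\beta,L}^{-p}\ge1,\tag{11}$$

*where the first supremum is over the compact subsets of $\mathcal B$.*

The next theorem shows that the constant cannot be improved even on a single class without a much larger loss elsewhere.

**Theorem 2** *Let $(\beta,L)\in\mathcal B$ and $r>0$.*

*(i) For every $b\in(0,1)$ there is $c>0$ such that, for all small $\varepsilon$, any estimator with $\mathcal R_{\varepsilon,\beta,L,r}(T)\le(b\psi_{\beta,L})^p$ satisfies*

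$$E_{f_0}|T-f_0(x_0)|^p\ge\varepsilon^{p(1-c)}.$$

*(ii) If $r$ is small enough, then $\inf_T\mathcal R_{\varepsilon,\beta,L,r}(T)\asymp\varepsilon^{p\kappa(\beta)}$ as $\varepsilon\to0$.*

By (ii), an estimator as in (i) gains at most a logarithmic factor over $T^*_\varepsilon$. It loses a power of $\varepsilon$ on every class with $\kappa(\beta')>1-c$. Applying (i) to $T_\varepsilon^*$ itself shows that (10) is an equality for every nonempty $B$.

Both theorems rest on the following asymptotics of (4), which is the main analytic result.

**Theorem 3** *Let $\beta>d/2+1$, $\beta\ne d+1$, and let $f_0\in\Theta$ be regular, not necessarily smooth.*

*(i) If $f_n\in\Theta$, $\|f_n-f_0\|_\infty\to0$, $\beta_n\to\beta$, $\mu_n\to0$ and $\tau_n\to0$, then*

$$\limsup_{n\to\infty}\mu_n^{2(1-\kappa(\beta_n))}\,V(f_n,\beta_n,\mu_n,\tau_n)\le\Lambda_\beta(f_0).$$

*(ii) If $f_0\in C^\infty$, then $\mu^{2(1-\kappa(\beta))}V(f_0,\beta,\mu,0)\to\Lambda_\beta(f_0)$ as $\mu\to0$.*

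The proofs are in Section 4.

**Remark 1. The regularity conditions.** If $g>0$, $f_0$ is smooth, and the critical points of $u_{f_0}$ in $K$ are nondegenerate, then (R1)–(R3) hold for almost every $x_0\in K$. Indeed, $u_{f_0}$ has no local maxima. The trajectories that tend to a saddle fill a null set, and by Sard's theorem so do those tangent to $\partial K$. If $\mathcal O$ and $K$ are concentric balls, $f_0=g=1$ and $g_0=0$, only the center is excluded.

**Remark 2. Comparison with the Riesz transform.** For $\beta<d+1$, (9) is the normalizing factor of Klemelä and Tsybakov (2004) for the Riesz index $1$, with the area of the unit sphere replaced by

$$\int_{|e|=1}|X(x_0)\cdot e/f_0(x_0)|^{-2\kappa}\,de.$$

This integral diverges as $\beta\uparrow d+1$, and beyond that value the constant is not local. For example, let $f_0=1$, $g=0$, $g_0(x)=x_1$, so that the flow is uniform. Then

$$G(\xi)=\frac{|\xi|^{2-\beta}}{\coth(t_+|\xi|^{\beta+2})+\coth(|t_-|\,|\xi|^{\beta+2})}.$$

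Multiplying the distances $|t_\pm|$ from $x_0$ to $\partial K$ along the flow by $s$ multiplies $\Lambda_\beta$ by $s^{(\beta-d-1)/(\beta+2)}$.

**Remark 3. Connection to optimal recovery.** Consider the modulus of continuity of the linearized problem (cf. Donoho (1994)),

$$\Omega(\delta)=\sup\{h(x_0):\ h\in H_K^\beta,\ \|A_{f_0}h\|\le\delta,\ \|h\|_{H^\beta}\le L\}.$$

This is a convex program with the strictly feasible point $h=0$. Lagrange duality gives the classical identity

$$\Omega(\delta)^2=\inf_{\mu>0}V(f_0,\beta,\mu,0)\,(\delta^2+\mu^2L^2),$$

where (4) with $N=\|\cdot\|_{H^\beta}$ is used for all $\mu>0$. Since $\mu^2V$ is positive and nondecreasing in $\mu$, only small $\mu$ matter as $\delta\to0$. The function $\mu^{-2(1-\kappa)}(\delta^2+\mu^2L^2)$ is smallest at $\mu^2L^2=\delta^2(1-\kappa)/\kappa$. Hence Theorem 3(ii) yields

$$\Omega(\delta)=(1+o(1))\left(\frac{\Lambda_\beta(f_0)}{\kappa^\kappa(1-\kappa)^{1-\kappa}}\right)^{1/2}L^{1-\kappa}\delta^\kappa.\tag{12}$$

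In particular $\psi_{\beta,L}\sim\Omega(\tilde\varepsilon)$.

**Remark 4. Scope.** The proof of (10) also applies if the constraint $\|f-f_0\|_\infty\le r$ is replaced by $\|f-f_1\|_\infty\le r$ for any regular $f_1\in\Theta$, with $\Lambda_\beta(f_1)$ in (9). For $p\ge1$, averaging over $W^\circ$ removes the randomization without increasing the risk. We do not determine the constant at $\beta=d+1$. The restriction $\beta>\beta_*$, absent from Theorem 3, serves to control the linearization error.

## 3 Preliminary lemmas

Below $C$ and $c$ are positive constants that may change from line to line. The first lemma collects known estimates. For (ii) compare Liu, Chang and Hu (2026), and for (iii) Nickl and Paternain (2022).

**Lemma 1** *The following bounds hold uniformly in $f,f'\in\Theta$.*

*(i) $\|u_f\|_{H^{\beta_*+1}(\mathcal O)}\le C$, and $\|\varphi\|_{H^2(\mathcal O)}\le C\|\mathcal L_f\varphi\|$ for $\varphi\in H^2\cap H^1_0$. The fields $\nabla u_f$ are bounded in $W^{2,q}(\mathcal O)$ for some $q>d$. The map $f\mapsto u_f$ is continuous from $(\Theta,\|\cdot\|_\infty)$ to $C^2(\bar{\mathcal O})$.*

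*(ii) For $d/2<s\le\beta_*$,*

$$\|u_{f'}-u_f-A_f(f'-f)\|\le C\|f'-f\|_{H^s}\|u_{f'}-u_f\|.$$

*(iii) If $f_0$ satisfies (R1) and $\|f-f_0\|_\infty$ is small enough, then $\|h\|\le C\|\operatorname{div}(h\nabla u_f)\|$ for $h\in H_K^1$, and $\|f'-f\|\le C\|u_{f'}-u_f\|_{H^2(\mathcal O)}$.*

**Proof.** (i) The energy estimate bounds $u_f$ in $H^1$. We have $\Delta u_f=(g-\nabla f\cdot\nabla u_f)/f$. Since $\beta_*-1>d/2$, multiplication by $\nabla f/f$ is bounded on $H^s$ for $0\le s\le\beta_*-1$. Iterating the regularity estimate for the Dirichlet Laplacian gives the first bound, and one step of the same argument gives the second. The bound in $W^{2,q}$ is the Sobolev embedding. Continuity into $H^1$ follows from the energy estimate, and continuity into $C^2$ follows by interpolation.

(ii) Put $h=f'-f$ and $v=u_{f'}-u_f$. Then $\mathcal L_f(v-A_fh)=-\operatorname{div}(h\nabla v)$. For $\varphi\in H^2\cap H_0^1$ we get

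$$|(v-A_fh,\mathcal L_f\varphi)|=|(v,\operatorname{div}(h\nabla\varphi))|\le C\|v\|\,\|h\|_{H^s}\|\varphi\|_{H^2},$$

because functions in $H^s$ multiply $H^1$ boundedly. Now use (i).

(iii) For $u=u_f$ and any $a>0$, integration by parts gives

$$\int\operatorname{div}(h\nabla u)\,h\,e^{-au}=\frac12\int h^2\big(\Delta u+a|\nabla u|^2\big)e^{-au}.$$

At a critical point $\Delta u=g/f$. By (R1), the bracket is positive on $K$ for $f=f_0$ and large $a$. By (i), it stays bounded away from zero for nearby $f$. This proves the first inequality. The second follows from $\operatorname{div}((f'-f)\nabla u_f)=-\mathcal L_{f'}(u_{f'}-u_f)$. ■

**Lemma 2** *Let $f_0$ satisfy (R1). There are $r_0,c>0$ such that, for all small $\varepsilon$ and all $f\in\Theta$ with $\|f-f_0\|_\infty\le r_0$, the event*

$$\|\tilde f-f\|_\infty\le\varepsilon^c,\qquad\|u_f-u_{\tilde f}-A_{\tilde f}(f-\tilde f)\|\le\varepsilon\tag{13}$$

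*has $P_f$-probability at least $1-\exp(-\varepsilon^{-c})$.*

**Proof.** Write $\delta=\delta_\varepsilon$. A ball of $H^s(\mathcal O)$ has $\delta$-entropy $O(\delta^{-d/s})$ in $L_2$ (Birman and Solomyak (1967)). By Lemma 1(i) the net therefore has at most $\exp(C\delta^2/\varepsilon'^2)$ points.

One net point is within $\delta$ of $u_f$. A point at distance $t>\delta$ from $u_f$ is preferred to it with probability at most $\exp(-(t-\delta)^2/(8\varepsilon'^2))$. By the union bound, $\|u_{\tilde f}-u_f\|\le C\delta$ outside an event of probability $\exp(-\delta^2/\varepsilon'^2)$.

When this bound holds, Lemma 1(iii) and interpolation give

$$\|\tilde f-f\|_{H^s}\le C\delta^{(1-s/\beta_*)(\beta_*-1)/(\beta_*+1)},\qquad d/2<s<\beta_*.$$

This implies the first inequality in (13). By Lemma 1(ii), the second norm in (13) is at most $C(\varepsilon')^a$, where

$$a=\frac{\beta_*+1+(1-s/\beta_*)(\beta_*-1)}{\beta_*+1+d/2}.$$

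At $s=d/2$ the numerator exceeds the denominator by $d/(2\beta_*)-1/3\ge3/8-1/3$. Thus $a>1$ for $s$ close to $d/2$. ■

**Lemma 3** *Let $f$ be regular and $\beta>d+1$. Then $0<\Lambda_\beta(f)<\infty$, and $\Lambda_\beta(f)$ is lower semicontinuous in $\beta$. If $\theta$ is locally absolutely continuous on $I$ and tends to zero at the finite endpoints of $I$, then*

$$|\theta(0)|^2\le G(\xi)\,\mathcal E_\xi(\theta).\tag{14}$$

**Proof.** On $[0,t_+]$ we have $|\xi_t|\asymp|\xi|$. With norms taken on this interval,

$$|\theta(0)|^2\le\min\big(t_+\|\theta'\|^2,\ 2\|\theta\|\,\|\theta'\|\big).$$

Hence $0<G(\xi)\le C\min(|\xi|^4,|\xi|^{2-\beta})$, which is integrable on $\Sigma$ because $\beta>d+1$. As a supremum of continuous functions of $\beta$, $G(\xi)$ is lower semicontinuous in $\beta$. By Fatou's lemma so is $\Lambda_\beta$.

For bounded $I$, (14) follows from the density of $C_c^\infty(I)$ in $H_0^1(I)$. Let $t_-=-\infty$ and $\mathcal E_\xi(\theta)<\infty$. By (R3), $\frac d{dt}|\xi_t|^2=-2\xi_t\cdot D^2u_f(\gamma(t))\xi_t<0$ near $-\infty$. So $|\xi_t|$ is bounded below, and $|\xi_t|^{-4}\le C(\xi)|\xi_t|^{2\beta}$. Cut $\theta$ off smoothly on $[-n-1,-n]$. The energy of the removed part is at most $C(\xi)$ times the contribution of $(-\infty,-n]$ to $\mathcal E_\xi(\theta)$, and this tends to zero. The claim reduces to the bounded case. ■

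For the rest of this section we are in the setting of Theorem 3(i). We omit the index $n$ from $f,\beta,\mu,\tau,\lambda$, and take $n$ large. In limit expressions $\beta$ stands for its limit. Write $X=\nabla u_f$ and $A=A_f$. The objects $\gamma,I,\Sigma,\nu,J,\xi_t,\sigma$ belong to $f_0$.

Fix $t_2>t_+$ such that $\gamma(t)\in\mathcal O\setminus K$ for $t\in(t_+,t_2]$. Choose $t_1<t_-$ in the same way if $t_-$ is finite, and let $t_1<0$ be arbitrary otherwise. Define flow coordinates by

$$\partial_t\Psi(t,y)=X(\Psi(t,y)),\qquad\Psi(0,y)=x_0+y,\quad y\in\Sigma.$$

By Lemma 1(i), $\Psi$ converges in $C^1$ to the corresponding map $\Psi_0$ for $f_0$. The curve $\gamma$ is injective, since $u_{f_0}$ increases strictly along it. Hence, for a small $c_0>0$, the maps $\Psi$ are uniformly bi-Lipschitz $C^1$ embeddings of the cylinder

$$t_1-c_0\le t\le t_2+c_0,\qquad|y|\le c_0$$

into $\mathcal O$, and $\Psi(t,y)\notin K$ for $t\ge t_2$. Fix a neighborhood $\mathcal U$ of $\gamma([t_1,t_2])$ that lies in the image of the cylinder with $c_0/2$ in place of $c_0$, for all large $n$.

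Differentiating the flow equation twice and applying Gronwall's inequality gives

$$|D^2\Psi(t,y)|\le C+C\int|D^2X(\Psi(s,y))|\,ds.$$

This is first obtained for smooth approximations of $X$. Integrating and passing to the limit shows that $\Psi$, and hence $\Psi^{-1}$, is bounded in $W^{2,q}$. Since $q>d$, the product of an $L_q$ function and an $H^1$ function is in $L_2$. So composition with $\Psi$ or $\Psi^{-1}$ is uniformly bounded on $H^2$.

**Lemma 4** *Let $h\in H^\beta_K$. Then $\|\operatorname{div}(hX)\|_{H^{-2}}\le C\|Ah\|$. If $\zeta\in H^2$ is supported in a subset of $\mathcal U$ of diameter $s$, then*

$$|(h,\zeta)|\le Cs^{1/2}\|\zeta\|_{H^2}\|Ah\|.\tag{15}$$

**Proof.** The first bound follows from (3), after multiplying the test function by a cutoff equal to $1$ near $K$. For the second, define in flow coordinates

$$\varphi(t,y)=\chi(t)\int_{t_1-c_0}^t\zeta(t',y)\,dt',$$

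where $\chi$ is smooth, equals $1$ for $t\le t_2+c_0/2$, and vanishes near $t_2+c_0$. Then $X\cdot\nabla\varphi=\partial_t\varphi=\zeta$ on $K$.

The support of $\zeta$ has length $O(s)$ in $t$. By the Cauchy inequality, $\varphi$ and its $y$-derivatives up to order two have norms at most $Cs^{1/2}\|\zeta\|_{H^2}$. The other derivatives up to order two consist of terms of this kind and of terms bounded by $C\|\zeta\|_{H^1}$. By the Poincaré inequality, $\|\zeta\|_{H^1}\le Cs\|\zeta\|_{H^2}$. Thus $\|\varphi\|_{H^2}\le Cs^{1/2}\|\zeta\|_{H^2}$, and (3) gives (15). ■

For a function $S$ on $\mathbf R^d$ write $S_\rho=\rho^dS(\rho\,\cdot)$. Fix an integer $n_0$ exceeding the limit of $\beta$ by more than $1$. Fix a radial $P\in C_c^\infty(\mathbf R^d)$ with $1-\hat P(\omega)=O(|\omega|^{n_0})$ at the origin, and put $Q=P_2-P$. The function $\hat Q$ is radial, analytic and not identically zero, so it vanishes for only countably many values of $|\omega|$.

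**Lemma 5** *Let $h\in H_K^\beta$, $\|Ah\|\le\mu$ and $N(h)\le1$. There is a constant $\rho_0$ such that, for $\rho\ge\rho_0$, $|y|\le1/\rho_0$ and $t\in[t_1,t_2]$,*

$$|D^k(P_\rho*h)(\Psi(t,y))|\le C\mu\rho^{k+(d+3)/2},\qquad k=0,1,\tag{16}$$

$$\int_{t_1}^{t_2}\big|\partial_t[(P_\rho*h)(\Psi(t,y))]\big|^2dt\le C\mu^2\rho^{d+3},\tag{17}$$

$$|(Q_\rho*h)(x_0)|^2\le C\min\left\{\frac{\mu\rho^{d+1}}{w(\rho)},\ \frac{\rho^d}{w(\rho)^2}\right\}.\tag{18}$$

**Proof.** The bound (16) is (15) applied to a translate of $D^kP_\rho$.

The curve $\Psi(\cdot,y)$ spends time $O(1/\rho)$ in any ball of radius $1/\rho$. Integrating the Sobolev inequality on such balls along the curve gives, for smooth $F$,

$$\int_{t_1}^{t_2}|F(\Psi(t,y))|^2dt\le C\rho^{d-1}\sum_{k=0}^d\rho^{-2k}\|D^kF\|^2.\tag{19}$$

At $x=\Psi(t,y)$ the derivative in (17) equals

$$(P_\rho*\operatorname{div}(hX))(x)+(h,\zeta_x),\qquad\zeta_x(x')=(X(x)-X(x'))\cdot(\nabla P_\rho)(x-x').$$

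By Lemma 4, $\|D^k(P_\rho*\operatorname{div}(hX))\|\le C\mu\rho^{k+2}$, so (19) bounds the first term as required.

Next, $\|\zeta_x\|_{H^2}\le C\rho^{2+d/2}$. Indeed, $X$ is Lipschitz, and the term containing $D^2X$ is at most $C\rho^{1+d/2+d/q}$ by Hölder's inequality. Hence $|(h,\zeta_x)|\le C\mu\rho^{(d+3)/2}$ by (15). This proves (17).

The definition of $w$ gives

$$w(\rho)/w(\langle\omega\rangle)\le\max\{1,(\rho/|\omega|)^{\beta+\tau}\}.\tag{20}$$

By the choice of $n_0$, it follows that $\|D^k(Q_\rho*h)\|\le C\rho^k/w(\rho)$ for $k\le d$. The Sobolev inequality on a ball of radius $1/\rho$ gives the second bound in (18).

Finally, $F(t)=(Q_\rho*h)(\Psi(t,0))$ vanishes at $t_2$. By (19) and (17),

$$F(0)^2\le2\|F\|\,\|F'\|\le C\,\frac{\rho^{(d-1)/2}}{w(\rho)}\,\mu\rho^{(d+3)/2}.$$

This is the first bound in (18). ■

When $\beta>d+1$ we magnify only the directions transversal to the streamline, in the spirit of two-microlocal analysis. For $F$ on $\mathbf R^d$ and $\chi\in C_c((t_1,t_2)\times\Sigma)$ define

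$$F^\sharp(t,z)=\lambda^{-(d-1)/2}F(\Psi(t,z/\lambda)),\qquad\chi^\flat(\Psi(t,y))=\lambda^{(d-1)/2}\chi(t,\lambda y),$$

with $\chi^\flat=0$ outside the image of $\Psi$. For functions of $(t,z)$, a hat denotes the Fourier transform in $z$. Let $\Delta_t$ be the operator in $z$ with symbol $-|\xi_t|^2$.

**Lemma 6** *(i) Let $F=F_n$ be bounded in $L_2(\mathcal U')$, where $\mathcal U'$ is a neighborhood of $\gamma([t_1,t_2])$. Along a subsequence, $F^\sharp$ converges weakly in $L_2$ on compact sets to a function $F_\infty$, which we call the tube limit. It satisfies*

$$(F,\chi^\flat)\to\nu\iint F_\infty\chi\,J\,dt\,dz,\qquad\nu\iint F_\infty^2\,J\,dt\,dz\le\liminf\|F\|^2_{L_2(\mathcal U')}.$$

*(ii) Let $S\in C_c^\infty(\mathbf R^d)$ be real and even. Then $\|S_\lambda*\chi^\flat-(\chi^S)^\flat\|\to0$, where $\chi^S$ has the transform $\hat S(\xi_t)\hat\chi(t,\xi)$. The tube limit of $S_\lambda*F$ has the transform $\hat S(\xi_t)\hat F_\infty(t,\xi)$.*

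*(iii) If $\chi$ is smooth, then $X\cdot\nabla\chi^\flat=(\partial_t\chi)^\flat$ and*

$$\big\|\lambda^{-2}\mathcal L_f\chi^\flat-\big(f_0(\gamma(t))\Delta_t\chi\big)^\flat\big\|\to0.$$

**Proof.** By Liouville's formula, the Jacobian of $\Psi$ at $(t,z/\lambda)$ tends to $\nu J(t)$ locally uniformly. A change of variables and weak compactness give (i).

Let $\pi_t$ be the differential at $\gamma(t)$ of the $y$-component of $\Psi_0^{-1}$. The variational equation of the flow gives $\xi\cdot\pi_tx=\xi_t\cdot x$. By the $C^1$ convergence of $\Psi$, the point $\Psi(t,z/\lambda)-x/\lambda$ has the coordinates

$$\big(t+o(1),\ (z-\pi_tx+o(1))/\lambda\big),$$

locally uniformly in $(t,z,x)$. Therefore $(S_\lambda*\chi^\flat)^\sharp$ converges uniformly, with supports in a fixed compact set, to

$$\int S(x)\chi(t,z-\pi_tx)\,dx=\chi^S(t,z).$$

This proves the first claim of (ii). The second follows from $(S_\lambda*F,\chi^\flat)=(F,S_\lambda*\chi^\flat)$.

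Part (iii) is the chain rule. The terms in which both derivatives fall on the argument $\lambda y$ give the stated limit. The terms containing $D^2\Psi^{-1}$ are supported in a set of volume $O(\lambda^{1-d})$, so by Hölder's inequality their norm is $O(\lambda^{-1+(d-1)/q})$. The remaining terms are $O(\lambda^{-1})$. ■

## 4 Proofs

We first deduce Theorems 1 and 2 from Theorem 3.

### 4.1 Proof of the upper bound in Theorem 1.

It is enough to bound the risk along arbitrary sequences with $\varepsilon\to0$, $r\to0$, $(\beta,L)\to(\beta^0,L^0)\in B$ and $f\in\mathcal F_{\beta,L,r}$. Put $\Lambda=\Lambda_{\beta^0}(f_0)$, and let $\psi$ be (9) with $\Lambda$ in place of $\Lambda_\beta(f_0)$. By (7) and Lemma 3, $\psi\le(1+o(1))\psi_{\beta,L}$.

Since $T^*_\varepsilon$ is bounded, the complement of the event (13) contributes $o(\psi^p)$ to the risk. We condition on $Y'$ and assume (13). Then $\tilde f\to f_0$ uniformly, and Theorem 3(i) gives

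$$V_j\le(\Lambda+o(1))\,\lambda_j^{d+1+\alpha}\qquad\text{for }\beta-\tau\le\beta_j\le\beta.\tag{21}$$

Here $\alpha$ is the same for all these $\beta_j$, because $\beta^0\neq d+1$. Theorem 3(i) holds along arbitrary sequences, so the $o(1)$ is uniform in $j$ and $Y'$.

*The error of $T_j$.* Let $\beta_j\le\beta$. For $0\le a\le\tau$ and $x>0$ we have $\min(1,x)^\tau\le x^a$. Hence

$$N_j(f-1)\le L\lambda_j^{-\min(\tau,\,\beta-\beta_j)}+\lambda_j^{-\tau}\|f_0-1\|_{H^{\beta+1}}.$$

Since $\lambda_j^{-\tau}\le e^{-c\sqrt\ell}$, we have $\mu\lambda_j^{-\tau}=o(\varepsilon)$. By (6),

$$T_j-f(x_0)=\big[(k_j,A_{\tilde f}(f-1))-(f-1)(x_0)\big]+\big(k_j,\ u_f-u_{\tilde f}-A_{\tilde f}(f-\tilde f)\big)+Z_j,$$

where $Z_j$ is conditionally $\mathcal N(0,\varepsilon''^2\|k_j\|^2)$. From (5), (13) and $\|k_j\|^2\le V_j$ we obtain

$$|T_j-f(x_0)|\le b_j+2\varepsilon V_j^{1/2}+|Z_j|,\tag{22}$$

where

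$$b_j=\begin{cases}L\lambda_j^{-\beta-\alpha}(V_j-\|k_j\|^2)^{1/2},&\beta-\tau\le\beta_j\le\beta,\\0,&\beta_j<\beta-\tau.\end{cases}$$

*The best index.* Put $\mu_*=L^{-1}\tilde\varepsilon\,((1-\kappa)/\kappa)^{1/2}$. Then

$$\psi=\Lambda^{1/2}\mu_*^{\kappa-1}\big(\tilde\varepsilon^2+\mu_*^2L^2\big)^{1/2}.\tag{23}$$

As $\beta_j$ decreases from $\beta$ to $\beta-\tau$, the quantity $\log(\mu\lambda_j^{\beta+\alpha})=(\beta-\beta_j)\log\lambda_j$ increases from $o(1)$ to at least $c\sqrt\ell$, in steps of size $O(1/\ell)$. Since $\mu/\mu_*\asymp\sqrt\ell$, there is an index $j_*$ in this range with

$$\lambda_{j_*}^{-\beta-\alpha}=(1+o(1))\mu_*.$$

By (21), $V_{j_*}\le(\Lambda+o(1))\mu_*^{2\kappa-2}$. In particular,

$$\varepsilon V_{j_*}^{1/2}=o(\psi),\qquad\varepsilon''(p\log_+V_{j_*})^{1/2}\le(1+o(1))\tilde\varepsilon.$$

The Cauchy inequality and (23) now give

$$\eta_{j_*}+b_{j_*}\le(1+o(1))\Big[\tilde\varepsilon\|k_{j_*}\|+\mu_*L\,(V_{j_*}-\|k_{j_*}\|^2)^{1/2}\Big]+o(\psi)\le(1+o(1))\psi.$$

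By (22), every point of $\mathcal I_{j_*}$ is within $(1+o(1))\psi+|Z_{j_*}|$ of $f(x_0)$.

*The later indices.* For $j>j_*$ either $b_j=0$, or (21) applies and $\lambda_j\ge\lambda_{j_*}$. In the second case

$$b_j\le(\Lambda^{1/2}+o(1))L\lambda_j^{-\kappa(\beta+\alpha)}\le(\Lambda^{1/2}+o(1))L\mu_*^\kappa\le(1+o(1))\psi.$$

Thus (22) implies

$$\operatorname{dist}(f(x_0),\mathcal I_j)\le(1+o(1))\psi+\bar Z_j,\qquad\bar Z_j=\big(|Z_j|-\varepsilon''\|k_j\|(p\log_+V_j)^{1/2}\big)_+.$$

If $t'$ is the projection of a number $t$ onto an interval $\mathcal I$, then $|t'-s|\le\max\{|t-s|,\operatorname{dist}(s,\mathcal I)\}$ for every $s$. Applying this to each projection after the $j_*$-th, we find

$$|T_\varepsilon^*-f(x_0)|\le(1+o(1))\psi+|Z_{j_*}|+\max_j\bar Z_j.$$

Here $E|Z_{j_*}|^p=o(\psi^p)$. The Gaussian tail bound gives

$$E\bar Z_j^p\le C\varepsilon^pV_j^{p/2}\exp(-\tfrac p2\log_+V_j)\le C\varepsilon^p.$$

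Since $m\le\ell^3$ and $\ell^3\varepsilon^p=o(\psi^p)$, the bound (10) follows. ■

### 4.2 Proof of Theorem 2 and of the lower bound in Theorem 1.

We use the two-point argument of Lepski (1990) and Brown and Low (1996). For $\delta\to0$ choose $h_\delta\in H_K^\beta$ with

$$\|A_{f_0}h_\delta\|\le\delta,\qquad\|h_\delta\|_{H^\beta}\le L,\qquad h_\delta(x_0)=(1+o(1))\Omega(\delta).$$

Since $\beta>\beta_*$, this family is relatively compact in $H_K^{\beta_*}$. Any limit point $h$ satisfies $A_{f_0}h=0$, so $h=0$ by Lemma 1(iii). Thus $h_\delta\to0$ in $H^{\beta_*}$, and $f_1=f_0+h_\delta$ belongs to $\mathcal F_{\beta,L,r}$ for small $\delta$. Lemma 1(ii) gives

$$\|u_{f_1}-u_{f_0}\|\le(1+o(1))\delta.\tag{24}$$

*Theorem 2(i).* Choose $a<1$ and $b'$ with $b<b'<a^\kappa$, and take $\delta=a\tilde\varepsilon$. By (12),

$$f_1(x_0)-f_0(x_0)=(a^\kappa+o(1))\psi_{\beta,L}.$$

By Markov's inequality, the event $\mathcal A=\{|T-f_1(x_0)|\le b'\psi_{\beta,L}\}$ satisfies $P_{f_1}(\mathcal A)\ge c_1$, where $c_1=1-(b/b')^p$. Let $\Phi$ be the standard normal distribution function. The Neyman–Pearson lemma and (24) yield

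$$P_{f_0}(\mathcal A)\ge\Phi\big(\Phi^{-1}(c_1)-\|u_{f_1}-u_{f_0}\|/\varepsilon\big)\ge\varepsilon^{a^2p(1-\kappa)+o(1)}.$$

On $\mathcal A$ we have $|T-f_0(x_0)|\ge(a^\kappa-b'+o(1))\psi_{\beta,L}$. Therefore

$$E_{f_0}|T-f_0(x_0)|^p\ge\varepsilon^{p(\kappa+a^2(1-\kappa))+o(1)},$$

uniformly in $T$. This proves the claim with $c=(1-a^2)(1-\kappa)/2$.

*The bound (11).* Fix $(\beta,L)$ and $b<1$, and take $c$ as above. Choose $\beta'>d+1$ with $\kappa(\beta')>1-c$, and let $B=\{(\beta,L),(\beta',L)\}$. Since $f_0\in\mathcal F_{\beta',L,r}$, the normalized maximal risk over $B$ of any estimator is at least

$$\min\{b^p,\ \varepsilon^{p(1-c)}\psi_{\beta',L}^{-p}\}.$$

This equals $b^p$ for small $\varepsilon$. Let $b\uparrow1$.

*Theorem 2(ii).* Take $\delta=\varepsilon$. By (24) the total variation distance between $P_{f_0}$ and $P_{f_1}$ stays away from $1$, while $f_1(x_0)-f_0(x_0)\asymp\varepsilon^\kappa$. This gives the lower bound.

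For the upper bound use (6) with the true $\beta$, $\mu=\varepsilon$ and $\tau=0$, projected onto $[0,\sup_\Theta f(x_0)]$. For small $r$ and $\varepsilon$, Theorem 3(i) gives $V\le C\varepsilon^{2\kappa-2}$ on the event (13). By (5) and (13), the conditional bias and standard deviation of (6) are at most $C\varepsilon V^{1/2}\le C\varepsilon^\kappa$. ■

### 4.3 Proof of Theorem 3(i).

We use the conventions introduced before Lemma 4. Let $h=h_n\in H_K^\beta$ be such that

$$v=\mu^{-1}Ah,\qquad a=w(\langle D\rangle)h$$

satisfy $\|v\|^2+\|a\|^2\le1$. We extend $v$ by zero outside $\mathcal O$. By (4), it suffices to show that

$$\limsup\mu^{-\kappa}|h(x_0)|\le\Lambda_\beta(f_0)^{1/2}.\tag{25}$$

We start from a subsequence that realizes the upper limit, and pass to further subsequences freely. Below $M$ is a large power of $2$.

#### 4.3.1 The case $\beta<d+1$.

Here $\mu^\kappa=\lambda^{d/2-\beta}=\mu\lambda^{1+d/2}$. Use the first bound in (18) for $\rho\le\lambda$ and the second for $\rho\ge\lambda$. This gives

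$$|(Q_\rho*h)(x_0)|\le C\mu^\kappa\min(\rho/\lambda,\lambda/\rho)^c.$$

Sum over the values $\rho=2^k\lambda\ge\rho_0$, $k\in\mathbf Z$, and apply (16) at the smallest of them. With $S=P_M-P_{1/M}$ we obtain

$$|h(x_0)-(S_\lambda*h)(x_0)|\le C\mu+CM^{-c}\mu^\kappa.\tag{26}$$

Let $v_\infty$ and $a_\infty$ be weak limits in $L_2(\mathbf R^d)$ of $\lambda^{-d/2}v(x_0+\cdot/\lambda)$ and $\lambda^{-d/2}a(x_0+\cdot/\lambda)$. Then $\|v_\infty\|^2+\|a_\infty\|^2\le1$. Put $\theta(\omega)=|\omega|^{-\beta}\hat a_\infty(\omega)$.

Let $\chi\in C_c^\infty(\mathbf R^d)$ be real with $\hat\chi(\omega)=O(|\omega|^{n_0})$. By (20) and dominated convergence, $\hat\chi(\omega)\lambda^\beta/w(\langle\lambda\omega\rangle)$ tends to $\hat\chi(\omega)|\omega|^{-\beta}$ in $L_2$. Hence

$$\mu^{-\kappa}\big(h,\chi_\lambda(\cdot-x_0)\big)\to(2\pi)^{-d}\int\theta\,\overline{\hat\chi}.\tag{27}$$

Insert $\varphi=\lambda^{-1}\chi_\lambda(\cdot-x_0)$ in (3) and divide by $\mu^\kappa$. The left side tends to $f_0(x_0)(v_\infty,\Delta\chi)$. On the right side we may replace $X$ by $X(x_0)$: by (15), the error is $O(\mu^{1-\kappa}\lambda^{(d+1)/2})=O(\lambda^{-1/2})$. The limit of the right side is then given by (27), applied to the partial derivatives of $\chi$. Letting $\chi$ run over the translates of $Q$, we conclude that

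$$f_0(x_0)|\omega|^2|\hat v_\infty(\omega)|=|\nabla u_{f_0}(x_0)\cdot\omega|\,|\theta(\omega)|\qquad\text{a.e.}$$

Thus $(2\pi)^{-d}\int\sigma|\theta|^2=\|v_\infty\|^2+\|a_\infty\|^2\le1$. By (26), (27) and the Cauchy inequality,

$$\limsup\mu^{-\kappa}|h(x_0)|\le\left((2\pi)^{-d}\int\frac{|\hat P(\omega/M)-\hat P(M\omega)|^2}{\sigma(\omega)}\,d\omega\right)^{1/2}+CM^{-c}.$$

As $M\to\infty$, dominated convergence gives (25).

#### 4.3.2 The case $\beta>d+1$.

Here $\mu^\kappa=\lambda^{(d-1)/2-\beta}=\mu\lambda^{(d+3)/2}$. For $\rho\ge\lambda$, the first bound in (18) equals $C\mu^{2\kappa}(\rho/\lambda)^{d+1-\beta}$. Summation gives

$$|h(x_0)-(P_{M\lambda}*h)(x_0)|\le CM^{-c}\mu^\kappa.\tag{28}$$

*Tube limits.* By (20), $\|h-P_\lambda*h\|\le C\lambda^{-\beta}$. Let $\mathcal U'$ be a neighborhood of $\gamma([t_1,t_2])$ with closure in $\mathcal U$. For $\zeta\in L_2$ supported in $\mathcal U'$, (15) gives

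$$|(P_\lambda*h,\zeta)|=|(h,P_\lambda*\zeta)|\le C\mu\lambda^2\|\zeta\|=C\lambda^{-\beta}\|\zeta\|.$$

So $\lambda^\beta h$ is bounded in $L_2(\mathcal U')$. Let $H,v_\infty,a_\infty$ be the tube limits of $\lambda^\beta h,v,a$. If $t_-=-\infty$, a diagonal argument in $t_1$ defines them for all $t<t_2$. By Lemma 6(i),

$$\nu\iint(v_\infty^2+a_\infty^2)\,J\,dt\,dz\le1.\tag{29}$$

Since $h$ is supported in $K$, $H$ vanishes for $t\notin\bar I$.

*The smoothness constraint.* We have $\lambda^\beta Q_\lambda*h=m_n(D/\lambda)a$, where

$$m_n(\omega)=\hat Q(\omega)\lambda^\beta/w(\langle\lambda\omega\rangle).$$

By (20), $m_n$ converges uniformly to $\hat Q(\omega)|\omega|^{-\beta}$. This limit is real, even, continuous and vanishes at infinity. It is therefore a uniform limit of transforms $\hat S$ as in Lemma 6(ii). Since $\|a\|\le1$, that lemma gives

$$\hat Q(\xi_t)\hat H=\hat Q(\xi_t)|\xi_t|^{-\beta}\hat a_\infty.$$

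Hence $\hat a_\infty=|\xi_t|^\beta\hat H$ almost everywhere.

*The equation.* Insert $\varphi=\chi^\flat$ in (3) and multiply by $\lambda^\beta=\mu^{-1}\lambda^{-2}$. By Lemma 6(iii),

$$\iint v_\infty\,f_0(\gamma(t))\,\Delta_t\chi\ J\,dt\,dz=\iint H\,\partial_t\chi\ J\,dt\,dz$$

for all smooth compactly supported $\chi$. Put $\theta(t,\xi)=J(t)\hat H(t,\xi)$. The last identity says that

$$\partial_t\theta=f_0(\gamma(t))\,J(t)\,|\xi_t|^2\,\hat v_\infty.$$

So, for almost every $\xi$, the function $\theta(\cdot,\xi)$ is locally absolutely continuous and vanishes at the finite endpoints of $I$. Its energy is

$$e(\xi):=\mathcal E_\xi(\theta(\cdot,\xi))=\int_I\big(|\hat v_\infty|^2+|\hat a_\infty|^2\big)J\,dt.$$

By (29) and (14),

$$(2\pi)^{1-d}\nu\int_\Sigma e(\xi)\,d\xi\le1,\qquad|\theta(0,\xi)|^2\le G(\xi)e(\xi).\tag{30}$$

*The value at $x_0$.* Consider

$$F_n(t,z)=(\lambda^\beta P_{M\lambda}*h)^\sharp(t,z)=\mu^{-\kappa}(P_{M\lambda}*h)(\Psi(t,z/\lambda)).$$

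For fixed $M$, (16) and (17) show that these functions are bounded, Lipschitz in $z$, and Hölder of order $1/2$ in $t$, uniformly in $n$. They therefore converge locally uniformly to their weak limit. By Lemma 6(ii), the limit equals almost everywhere

$$\frac1{(2\pi)^{d-1}J(t)}\int_\Sigma e^{i\xi\cdot z}\,\hat P(\xi_t/M)\,\theta(t,\xi)\,d\xi.$$

This expression is continuous in $(t,z)$, because $\hat P$ decreases rapidly and $|\theta(t,\xi)|\le C|\xi|^2e(\xi)^{1/2}$ on $[t_1,t_2]$. We may thus evaluate it at $(0,0)$. By (28), (30) and the Cauchy inequality,

$$\limsup\mu^{-\kappa}|h(x_0)|\le\left(\frac1{(2\pi)^{d-1}\nu}\int_\Sigma|\hat P(\xi/M)|^2G(\xi)\,d\xi\right)^{1/2}+CM^{-c}.$$

Letting $M\to\infty$ gives (25). ■

### 4.4 Proof of Theorem 3(ii).

In view of part (i), it remains to bound $V$ from below by test functions. Now $f=f_0$ and $\tau=0$, and $X$ and $\Psi$ are smooth. Write $\mathcal L=\mathcal L_{f_0}$.

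We use the following observation. If $E=E_\lambda$ is supported in $K$, then

$$\|E\|\to0\ \text{ and }\ \|E\|_{H^{-4}}=O(\lambda^{-4})\quad\Longrightarrow\quad\|\mathcal L^{-1}E\|=o(\lambda^{-2}).\tag{31}$$

Indeed, $\|\mathcal L^{-1}E\|\le C\|E\|_{H^{-2}}$ by Lemma 1(i) and duality, and $\|E\|_{H^{-2}}^2\le\|E\|\,\|E\|_{H^{-4}}$.

#### 4.4.1 The case $\beta<d+1$.

Let $\chi$ be real with $\hat\chi\in C_c^\infty(\mathbf R^d\setminus\{0\})$. Let $\chi^\circ(x)$ be $\lambda^{d/2}\chi(\lambda(x-x_0))$ times a fixed smooth cutoff that is supported in $K$ and equals $1$ near $x_0$. The cutoff changes each Sobolev norm by less than any power of $1/\lambda$. Hence, for every real $s$,

$$\|\chi^\circ\|_{H^s}^2=\lambda^{2s}\Big((2\pi)^{-d}\int|\omega|^{2s}|\hat\chi|^2+o(1)\Big).$$

Define $\zeta$, in the same class as $\chi$, by $f_0(x_0)\Delta\zeta=-X(x_0)\cdot\nabla\chi$. Then

$$E=\lambda^{-2}\mathcal L\zeta^\circ+\lambda^{-1}\operatorname{div}(\chi^\circ X)$$

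satisfies the hypotheses of (31). Thus $A\chi^\circ=\lambda^{-1}\zeta^\circ+o(\lambda^{-1})$ in $L_2$, and

$$\|A\chi^\circ\|^2+\mu^2\|\chi^\circ\|_{H^\beta}^2=\lambda^{-2}\Big((2\pi)^{-d}\int\sigma|\hat\chi|^2+o(1)\Big).$$

Since $\chi^\circ(x_0)=\lambda^{d/2}(2\pi)^{-d}\int\hat\chi$, we get

$$\liminf\lambda^{-d-2}V\ge(2\pi)^{-d}\Big(\int\hat\chi\Big)^2\Big/\int\sigma|\hat\chi|^2.$$

Take $\hat\chi$ equal to $1/\sigma$ times radial cutoffs increasing to $1$. The right side then tends to (7).

#### 4.4.2 The case $\beta>d+1$.

Let $\mathcal D$ be the set of real functions $\chi(t,z)$ with $\hat\chi\in C_c^\infty(I\times(\Sigma\setminus\{0\}))$. Fix $\chi\in\mathcal D$, put $\theta=J\hat\chi$, and choose $t_1$ to the left of the support of $\chi$. In the definition of $\chi^\flat$ insert a fixed smooth cutoff in $y$, equal to $1$ near $0$ and so narrow that $\chi^\flat$ is supported in $K$. We use the same cutoff for the other functions below. Since $\chi$ decreases rapidly in $z$, the statements about $\chi^\flat$ in Lemma 6 remain valid.

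For every even integer $k$, positive or negative,

$$\|\chi^\flat\|_{H^k}\le C_k\lambda^k.\tag{32}$$

For $k\ge0$ this follows by differentiation. For $k<0$, write $\chi=\Delta_z^{|k|/2}\chi_1$ with $\chi_1\in\mathcal D$, and integrate by parts in $y$ against a test function.

For real even $S\in C_c^\infty$, Lemma 6(ii) gives

$$(2\pi)^{-d}\int\hat S(\omega/\lambda)\,|\widehat{\chi^\flat}(\omega)|^2d\omega\to(2\pi)^{1-d}\nu\iint\hat S(\xi_t)\,|\hat\chi|^2J\,dt\,d\xi.$$

By uniform approximation, $\hat S$ can be replaced by any even continuous function of compact support. By (32), it can then be replaced by one of polynomial growth. Consequently,

$$\lambda^{-2\beta}\|\chi^\flat\|_{H^\beta}^2\to(2\pi)^{1-d}\nu\iint|\xi_t|^{2\beta}|\theta|^2J^{-1}dt\,d\xi.\tag{33}$$

Define $\zeta\in\mathcal D$ and $E$ by

$$\hat\zeta=\frac{\partial_t\theta}{f_0(\gamma(t))J(t)|\xi_t|^2},\qquad E=\lambda^{-2}\mathcal L\zeta^\flat+\operatorname{div}(\chi^\flat X).$$

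We have $\operatorname{div}(\chi^\flat X)=(\partial_t\chi)^\flat+(\operatorname{div}X)\chi^\flat$ and $(\operatorname{div}X)(\gamma(t))=J'(t)/J(t)$. So Lemma 6(iii) gives $\|E\|\to0$, while (32) gives $\|E\|_{H^{-4}}=O(\lambda^{-4})$. By (31), $A\chi^\flat=\lambda^{-2}\zeta^\flat+o(\lambda^{-2})$ in $L_2$. Together with (33), this yields

$$\|A\chi^\flat\|^2+\mu^2\|\chi^\flat\|^2_{H^\beta}=\lambda^{-4}\Big((2\pi)^{1-d}\nu\int_\Sigma\mathcal E_\xi(\theta(\cdot,\xi))\,d\xi+o(1)\Big).$$

Since $\chi^\flat(x_0)=\lambda^{(d-1)/2}(2\pi)^{1-d}\int\theta(0,\xi)\,d\xi$, we obtain

$$\liminf\lambda^{-d-3}V\ge\frac1{(2\pi)^{d-1}\nu}\cdot\frac{\big(\int\theta(0,\xi)\,d\xi\big)^2}{\int\mathcal E_\xi(\theta(\cdot,\xi))\,d\xi}.\tag{34}$$

This holds for every nonzero real $\theta\in C_c^\infty(I\times(\Sigma\setminus\{0\}))$ that is even in $\xi$.

It remains to choose $\theta$. By separability there are real $\theta_1,\theta_2,\ldots\in C_c^\infty(I)$ with $\theta_k(0)=1$ such that $G(\xi)=\sup_k1/\mathcal E_\xi(\theta_k)$ for all $\xi\ne0$. Let $G_n(\xi)$ be the maximum over $k\le n$, and let $k(\xi)$ be the first index attaining it. For

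$$\theta(t,\xi)=G_n(\xi)\,\theta_{k(\xi)}(t)\,\mathbf 1\{1/n<|\xi|<n\},$$

the last ratio in (34) equals $\int_{1/n<|\xi|<n}G_n$, which tends to $\int_\Sigma G$ as $n\to\infty$.

This $\theta$ is a finite sum $\sum_ka_k(\xi)\theta_k(t)$ with bounded even coefficients supported in an annulus. Mollifying the coefficients makes it admissible in (34) and changes the ratio arbitrarily little. Hence $\liminf\lambda^{-d-3}V\ge\Lambda_\beta(f_0)$. ■
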